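# Polynomial-Time Learnability of a Single ReLU Implies Eigenvalue Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which assumptions on the input distribution alone allow neural networks to be learned in fully polynomial time, in the agnostic model with square loss. Goel and Klivans showed that strong eigenvalue decay of a Gram matrix is one such assumption, and asked how much decay is needed.

We prove a converse for *every* distribution on $\mathbb S^{n-1}$. Suppose that a single ReLU (with labels in $[-1,1]$), or an average of two ReLUs (with labels in $[0,1]$), is learnable in fully polynomial time. Then the normalized Gram matrix of the Laplace kernel has eigenvalues $O(\sqrt n\,i^{-p})$ for a constant $p>1$. Any such decay in turn makes all networks with polynomial Lipschitz constant learnable, whereas $p=1$ holds for every distribution. Thus one neuron has exactly the same easy distributions as these networks.

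The converse is unconditional for statistical query algorithms. For arbitrary algorithms, we embed Learning with Errors (LWE) in any distribution that lacks decay, and assume that LWE remains hard after instance-independent preprocessing. Standard LWE parameters give the converse up to a $\log\log$ factor in the exponent. A fixed-dimension version gives it exactly.

## 1 Introduction

Learning neural networks is believed to be intractable in the worst case, so efficient algorithms need assumptions. Assumptions on the marginal distribution are especially attractive because they leave the labels and the network unrestricted. Goel and Klivans [GK17] showed that such an assumption can suffice. If the Gram matrix of a suitable kernel has eigenvalues decaying like $i^{-p}$, then ReLU networks are agnostically learnable in fully polynomial time. Their exponent is of order $1/\epsilon$ for one ReLU, and it grows with the weights and the depth.

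They left two questions open: what is the weakest decay that gives efficient learning, and how does decay relate to other distributional assumptions? Behind both is the possibility that some quite different property of the data makes learning easy, perhaps through an algorithm that learns its own features.

Known lower bounds do not exclude this, since each treats a chosen marginal or a structured family. To exclude it, one must prove hardness for a distribution about which nothing is known except that its eigenvalues fail to decay. We do so for a single neuron.

### 1.1 Our Contributions

We use the Laplace kernel $e^{-\|x-x'\|}$. Let $K$ be its Gram matrix on $m$ independent draws from the marginal. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $K/m$ sum to one, so $\lambda_i\le 1/i$ always holds.

**Theorem 1 (Informal).** *Let $\mu$ be any distribution on $\mathbb S^{n-1}$. Suppose one ReLU can be agnostically learned under $\mu$ to accuracy $\epsilon$ at cost $T$. Then, for every $m$,*
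$$\mathbb E\sum_{i>r}\lambda_i\le 3n\,\epsilon^{1/50},$$
*where*

1. *$r=T^4$ for statistical query (SQ) learners, unconditionally;*
2. *$r=T^{O(\log\log T)}$ for arbitrary learners, if LWE is exponentially hard after preprocessing.*

The learner may be improper and may be designed for $\mu$. Adding a simple algorithm for the opposite direction gives a characterization.

**Corollary 2 (Informal).** *For any family of marginals on spheres, the following are equivalent.*

- *One ReLU is agnostically learnable at cost $\mathrm{poly}(n,1/\epsilon)$.*
- *For some constant $p>1$, the eigenvalues satisfy $\lambda_i\le\mathrm{poly}(n)\,i^{-p}$.*
- *All $L$-Lipschitz networks, of any width, depth and activation, are agnostically learnable at cost $\mathrm{poly}(n,L,1/\epsilon)$.*

*This is unconditional for SQ learners. It holds for all learners under a fixed-dimension LWE hypothesis with preprocessing.*

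In these models, the corollary answers both questions. For the Laplace kernel, the required rate is any constant exponent above the trivial one. Moreover, *every* distributional assumption that gives fully polynomial agnostic learning implies this decay. For the analytic kernel used in [GK17], we also show that an exponent $\epsilon^{-o(1)}$ does not suffice (Corollary 18).

The main step is a reduction that works for an arbitrary marginal. A distribution without decay contains a diffuse piece. A random linear map reduced modulo one hashes this piece to an almost uniform vector, which serves as the public part of an LWE sample. Because the hash is linear, the LWE signal becomes a plane wave in the input, and a plane wave correlates with one ReLU.

There are three limits to the scope of the results.

- They concern inverse-polynomial accuracy. At constant accuracy, one ReLU is learnable under every marginal [GKKT17].
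- For one ReLU we allow signed labels, as in [DKR23]. In the label range $[0,1]$ of [GK17], our results begin at two ReLUs.
- Our LWE hypotheses allow the attacker a precomputed table, so they are stronger than the usual ones. Section 2.3 states them.

### 1.2 Related Work

Shamir [Sha18] and Song, Vempala, Wilmes and Xie [SVWX17] used the near-orthogonality of periodic ridge functions to prove lower bounds for smooth and for log-concave marginals. Our SQ argument uses their idea, through the random Fourier features of Rahimi and Recht [RR07]. Feldman [Fel12] characterized SQ learning under a fixed marginal by a dimension of the concept class. Our criterion depends only on the unlabeled data.

The closest computational lower bound is due to Diakonikolas, Kane and Ren [DKR23]. They proved LWE-hardness of ReLU regression under the Gaussian by correlating a periodic signal with a ReLU; see also [SZB21, Tie23]. We borrow that step. What we add is a way to place the signal in any marginal without decay, using a version of the leftover hash lemma [ILL89]. Work on entropic LWE [BD20] varies the distribution of the secret, whereas we must vary that of the samples.

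Kiani, Wang and Weber [KWW24] construct manifolds on which networks are hard to learn, and observe that interpolation learns them on manifolds that samples cover efficiently. Our algorithm is the same classical nearest-neighbor idea [SB14, Chapter 19]. The relation between kernel spectra and covering dimension is also an established subject; see Takhanov [Tak26]. We prove the elementary comparisons we need, with polynomial dependence on $n$. The Laplace kernel is a natural choice because of its close relation to the ReLU tangent kernel [GYK+20].

### 1.3 Recent Work on Learning Neural Networks

SQ lower bounds are known for agnostically learning a Gaussian ReLU [GGK20, DKZ20] and for one-hidden-layer networks under sign-symmetric marginals [GGJ+20]. With two hidden layers, Gaussian inputs are cryptographically hard even without noise [DV21, CGKM22].

Polynomial-time algorithms for high-dimensional marginals relax the problem. Some achieve error $O(\mathrm{OPT})+\epsilon$ or $(1+\eta)\mathrm{OPT}+\epsilon$ [DGK+20, WZDD23]. Others learn positive combinations of ReLUs under the Gaussian [DDWZ26, Zhe26]. We study error $\mathrm{OPT}+\epsilon$ with arbitrary labels. We know of no earlier description of the marginals under which this is achievable for a single neuron.

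## 2 Preliminaries

**Notation.** Let $\sigma(t)=\max(0,t)$. Throughout, $\mu$ is a Borel distribution on $\mathbb S^{n-1}$ with $n\ge2$, and $\rho\in(0,1/2]$ is a scale. We write
$$P=n/\rho\ge4 .$$

### 2.1 Model and Cost of Learning

The loss of a hypothesis is $\mathcal L(h)=\mathbb E(h(x)-y)^2$. All our lower bounds apply to both of the following problems.

- **Problem I.** The class is $\{\sigma(v\cdot x):\|v\|\le1\}$, and labels lie in $[-1,1]$.
- **Problem II.** The class is $\{\frac12\sigma(u\cdot x)+\frac12\sigma(v\cdot x):\|u\|,\|v\|\le1\}$, and labels lie in $[0,1]$.

**Definition 3 (Agnostic learning).** A learner for a class $\mathcal C$ has *accuracy $\epsilon$ under $\mu$* if, for every labeled distribution with marginal $\mu$, it outputs with probability at least $0.9$ a hypothesis with $\mathcal L(h)\le\inf_{f\in\mathcal C}\mathcal L(f)+\epsilon$.

We take $\epsilon\le1/2$ and clip $h$ to the label range, which cannot increase its loss. We use two notions of cost.

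- A learner has *time $T$* if it runs in $T$ steps and its hypothesis can be evaluated in $T$ steps. Both read only the first $T$ bits of any real number. The learner may have $T$ bits of advice depending on $\mu$ and $\epsilon$.
- A learner has *SQ cost $T$* if it accesses the labeled distribution through at most $T$ expectations of $[-1,1]$-valued functions, each answered adversarially to within $1/T$ [Kea98]. It knows $\mu$, and its computation is unrestricted.

By convention, costs are at least $1/\epsilon$.

### 2.2 Eigenvalue Decay and Covering

**Definition 4 (Eigenvalue decay).** A distribution has *$(C,p)$-decay* if, for every $m$, with probability at least $1/2$ the eigenvalues of $K/m$ satisfy $\lambda_i\le Ci^{-p}$ for all $i$.

The kernel is the Laplace kernel unless we say otherwise.

**Definition 5 (Covering number).** $N_\mu(\rho)$ is the least number of closed balls of radius $\rho$, centered on the sphere, whose union has measure at least $1-\rho$.

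The usual volume bound gives
$$N_\mu(\rho)\le(1+2/\rho)^n\le e^{2P}.\tag{1}$$

### 2.3 Learning with Errors

An LWE problem [Reg09] has a dimension $k$, a modulus $q$, a symmetric error distribution $\chi$ on $\mathbb Z_q$, and a distribution on secrets $s\in\mathbb Z^k$. We require that $\|s\|_1\le q/20$ with probability at least $0.99$.

The input is a stream of independent pairs $(a,b)$ with $a$ uniform in $\mathbb Z_q^k$. In the *planted* case, $b=a\cdot s+\eta \bmod q$, where $s$ is drawn once and each $\eta\sim\chi$ is fresh. In the *null* case, $b$ is uniform and independent of $a$. The *bias* of the problem is $\beta=\mathbb E\cos(2\pi\eta/q)$.

**Definition 6 (Solving with a table).** The problem is *$(t,S)$-solvable* if a randomized random-access machine distinguishes the two cases with advantage at least $1/2$ in time $t$, given read access to a table of $S$ bits. The table may depend arbitrarily on the problem's parameters. It is fixed before the secret and the samples are drawn.

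**Hypothesis A (Standard parameters).** Let $q=k^3$, and let the errors and secret coordinates be rounded Gaussians of standard deviation $k$. There is $c_0\in(0,1)$ such that, for all large $k$, this problem is not $(2^{c_0k},q^{2k})$-solvable.

**Hypothesis B (Fixed dimension).** Let $s$ be uniform subject to $\|s\|_1\le q/20$. Let the error be set to zero with probability $1/q$ and drawn uniformly otherwise. For every $C$ there is $k$ such that, for all large primes $q$, this problem is not $(q^C,q^{k+C})$-solvable.

Without the table, Hypothesis A is the usual conjecture that LWE in normal form [ACPS09] takes exponential time. An address in its table is too short to hold two samples, and we know no way to exploit such a table. For Hypothesis B, the best attack we know is that of Blum, Kalai and Wasserman [BKW03], which takes time $q^{O(k/\log k)}$. We do not know how to derive B from A.

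## 3 Problem Overview

The covering number links learning to the spectrum. We show in turn that a cheap learner for one ReLU forces a small covering number, that a small covering number is equivalent to decay, and that it allows all Lipschitz functions to be learned.

The first implication is the main one, and it faces three obstacles.

1. Much of $\mu$ may lie in a few tight clusters, where labels could reveal a planted signal. We put the signal only outside these clusters. The agnostic model permits this, however complicated the remaining set is.
2. Our ReLUs have no bias term. A projective change of coordinates supplies one.
3. The learner is guaranteed to work only under $\mu$, but LWE hands us uniform vectors. We hash $\mu$ to the uniform distribution and run the hash backwards.

The last step is where the table is used. It stores preimages under the hash, which need not be efficiently computable for an arbitrary $\mu$.

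## 4 Hiding a ReLU in an Arbitrary Marginal

Fix $\mu$ and $\rho$, and write $N=N_\mu(\rho)$.

### 4.1 Isolating the Diffuse Part

**Lemma 7.**

1. *There is a set $G_0$ with $\mu(G_0)>\rho$ such that $\mu(G_0\cap B)\le1/N$ for every ball $B$ of radius $\rho$ centered on the sphere.*
2. *There are a unit vector $u$ and a set $G$ with $\mu(G)\ge1/(2P)$ on which $u\cdot x\ge n^{-1/2}$, with the following property. Let $\nu$ be $\mu$ conditioned on $G$, and put $z=x/(u\cdot x)$. For independent $x,x'\sim\nu$,*
$$\Pr[\|z-z'\|\le\rho]\le 2P/N.\tag{2}$$

*Proof.* Start with the whole sphere. While some ball of radius $\rho$ contains remaining mass greater than $1/N$, delete it. Fewer than $N$ balls are deleted, so they cover mass less than $1-\rho$. Let $G_0$ be what remains.

Every unit vector has a coordinate of magnitude at least $n^{-1/2}$. Hence, for one of the $2n$ signed coordinate vectors $u$, the set $G=G_0\cap\{u\cdot x\ge n^{-1/2}\}$ has mass at least $\rho/(2n)=1/(2P)$. Every ball of radius $\rho$ centered on the sphere then has $\nu$-measure at most $2P/N$.

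Finally, $x$ is the nearest point to $z$ in the unit ball. Projection onto a convex set is $1$-Lipschitz, so $\|x-x'\|\le\|z-z'\|$. This gives (2). ∎

We keep $u,G,\nu,z$ fixed through Section 5. On $G$ we have $u\cdot z=1$ and $\|z\|\le\sqrt n$.

### 4.2 From Waves to ReLUs

Define the *baseline* by $g=0$ in Problem I and by $g(x)=\frac12\sigma(u\cdot x)$ in Problem II.

A *signal* is a random pair $(x,\xi)$ with $x\sim\nu$ and $|\xi|\le1$. It defines two labeled distributions $\mathcal D^+$ and $\mathcal D^-$ as follows. With probability $1-\mu(G)$, draw $x$ from $\mu$ conditioned on $x\notin G$ and set $y=g(x)$. Otherwise draw $(x,\xi)$ and set
$$y=g(x)\pm\frac{\xi}{2n\,(u\cdot x)}.\tag{3}$$

Both distributions have marginal exactly $\mu$. The added term has magnitude at most $(u\cdot x)/2$, because $(u\cdot x)^2\ge1/n$ on $G$. The labels therefore lie in the required range. Define
$$\operatorname{gain}(h)=\mathcal L(g)-\mathcal L(h)=2\,\mathbb E[(y-g)(h-g)]-\mathbb E(h-g)^2.\tag{4}$$

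**Lemma 8.**

1. *If $\mathbb E[\xi\mid x]=0$, then no hypothesis has positive gain under $\mathcal D^+$ or $\mathcal D^-$.*
2. *Suppose $|\mathbb E[\xi e^{2\pi i\,w\cdot z}]|\ge\gamma$ for some $w$ with $\|w\|\le R$, where $R\ge1$. Then under one of $\mathcal D^\pm$, some function in the class has gain at least $\theta^2$, where*
$$\theta=\frac{\gamma}{800P^3R^2}.$$

*Proof.* In the first case, the first term of (4) vanishes.

For the second, let $A=R\sqrt n$ and $F(t)=e^{2\pi it}$. Since $|w\cdot z|\le A$ and $u\cdot z=1$, Taylor's formula at $-A$ gives
$$F(w\cdot z)=F(-A)\,\sigma(u\cdot z)+F'(-A)\,\sigma((w+Au)\cdot z)+\int_{-A}^{A}F''(t)\,\sigma((w-tu)\cdot z)\,dt .$$
Each vector $w-tu$ with $|t|\le A$ has norm at most $2A$. Let $\Gamma=\max_{\|v\|=1}|\mathbb E[\xi\,\sigma(v\cdot z)]|$. Multiplying by $\xi$ and taking expectations yields
$$\gamma\le(1+4\pi A+16\pi^2A^2)\,\Gamma\le200nR^2\,\Gamma .$$

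Let $v$ attain $\Gamma$. Since $\sigma(v\cdot x)=(u\cdot x)\,\sigma(v\cdot z)$ on $G$, one choice of sign in (3) gives
$$\mathbb E[(y-g)\,\sigma(v\cdot x)]=\frac{\mu(G)}{2n}\,\Gamma\ge\frac{\gamma}{800Pn^2R^2}\ge\theta .$$
The function $g+\theta\,\sigma(v\cdot x)$ belongs to the class, as $\theta\le1/2$. By (4), its gain is at least $2\theta^2-\theta^2$. ∎

### 4.3 Hashing the Marginal

**Lemma 9.** *Suppose $q\ge2$ and $q^k\le N$. There are $W\in\mathbb R^{k\times n}$ with $\|W\|_F\le2P^2\sqrt{nk}$, and $\tau\in\mathbb R^k$, such that for $x\sim\nu$ the vector*
$$a(x)=\lfloor q(Wz+\tau)\rfloor \bmod q$$
*is within total variation distance $\sqrt{2Pq^k/N}$ of uniform on $\mathbb Z_q^k$.*

*Proof.* Draw the entries of $W$ independently from $\mathcal N(0,P^4)$, and draw $\tau$ uniformly from $[0,1)^k$.

Fix $z,z'$ at distance more than $\rho$, and fix a row $j$. Modulo one, $W_jz+\tau_j$ is uniform and independent of $W_j$. The difference $W_j(z'-z)$ is Gaussian with standard deviation at least $P^2\rho\ge P$. By its Fourier series and (1), its density modulo one is at most
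$$1+2\sum_{\ell\ge1}e^{-2\pi^2\ell^2P^2}\le1+e^{-2P}\le1+1/N .$$
So the $j$th coordinates of $a(x)$ and $a(x')$ agree with probability at most $(1+1/N)/q$. The rows are independent and $k\le N$, so all coordinates agree with probability at most $q^{-k}(1+2k/N)$.

Let $H$ be the law of $a(x)$ for given $W,\tau$, and put $Z=q^k\sum_aH(a)^2-1\ge0$. Using (2) for the close pairs,
$$\mathbb EZ\le\frac{2Pq^k}{N}+\frac{2k}{N}\le\frac{3Pq^k}{N}.$$
By Markov's inequality, $Z\le6Pq^k/N$ with probability at least $1/2$, and the bound on $\|W\|_F$ holds with probability at least $3/4$. Fix a choice satisfying both. By Cauchy–Schwarz, the distance from $H$ to uniform is at most $\sqrt Z/2$. ∎

## 5 Bounding the Covering Number by the Cost of Learning

### 5.1 Statistical Query Learners

**Theorem 10.** *If Problem I or II can be learned under $\mu$ to accuracy $\epsilon\le P^{-34}$ with SQ cost $T$, then $N_\mu(\rho)\le40PT^3\le T^4$.*

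*Proof.* Draw $w\sim\mathcal N(0,P^4I)$ and a uniform phase $\varphi\in[0,1)$, and set
$$f(x)=\cos\big(2\pi(w\cdot z+\varphi)\big).$$
Let $\mathcal D_f$ be the distribution $\mathcal D^+$ for the signal $\xi\in\{\pm1\}$ with $\mathbb E[\xi\mid x]=f(x)$. Let $\mathcal D_0$ be the same with an unbiased sign.

*The class often has positive gain.* The quantity $\mathbb E_\nu f^2$ lies in $[0,1]$ and has mean $1/2$, so it is at least $1/4$ with probability at least $1/3$. Also $\|w\|\le3P^3$ with probability at least $8/9$. Both events hold with probability at least $2/9$.

When they hold, Lemma 8 applies with $\gamma=1/4$ and $R=3P^3$. Since $P\ge4$, it gives
$$\theta^2=28800^{-2}P^{-18}\ge4P^{-34}\ge4\epsilon .$$
Shifting $\varphi$ by $1/2$ preserves both events and exchanges $\mathcal D^+$ and $\mathcal D^-$. Hence, with probability at least $1/9$ over $f$, some function in the class has gain at least $4\epsilon$ under $\mathcal D_f$. Against any valid oracle, the learner therefore achieves gain at least $3\epsilon$ with overall probability at least $0.1$.

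*A fixed query rarely sees the signal.* We have
$$\mathbb E_f[f(x)f(x')]=\tfrac12\exp(-2\pi^2P^4\|z-z'\|^2).$$
By (1), the exponential is at most $1/N$ when $\|z-z'\|>\rho$. Together with (2), this shows that every fixed function $\psi$ with $|\psi|\le1$ satisfies
$$\mathbb E_f\big(\mathbb E_\nu[f\psi]\big)^2\le2P/N.\tag{5}$$

*Comparing with the null run.* Use the oracle that returns the $\mathcal D_0$-expectation whenever this is a valid answer, and the true expectation otherwise. Fix the learner's coins, and consider the run in which every answer is the $\mathcal D_0$-expectation. Its queries and its output $h$ do not depend on $f$.

For a query $\phi$, the expectations under $\mathcal D_f$ and $\mathcal D_0$ differ by $\mu(G)\,\mathbb E_\nu[f\psi]$. Here $\psi(x)$ is half the difference between the values of $\phi$ at the two possible labels of $x$. Similarly, (4) bounds $\operatorname{gain}(h)$ by $\mu(G)\,\mathbb E_\nu[f\psi]$ with $\psi=(h-g)/(n\,u\cdot x)$. In both cases $|\psi|\le1$.

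Suppose all of these at most $T+1$ correlations have magnitude at most $1/T$. Then the actual run equals the null run, and its gain is at most $1/T\le\epsilon$. So (5), Markov's inequality and a union bound give
$$0.1\le(T+1)\,T^2\cdot 2P/N\le4PT^3/N .$$
Finally, $T\ge1/\epsilon\ge40P$. ∎

### 5.2 Arbitrary Learners

The following reduction is unconditional.

**Theorem 11.** *There is an absolute constant $c\ge7$ with the following property. Consider an LWE problem of dimension $k$, modulus $q$ and bias $\beta>0$. Suppose Problem I or II can be learned under $\mu$ in time $T$ to accuracy*
$$\epsilon\le\frac{\beta^2}{P^{32}q^4k^4}.$$
*If $N_\mu(\rho)\ge q^kT^c$, then the LWE problem is $(T^c,q^kT^c)$-solvable.*

*Proof.* Note that $T\ge1/\epsilon\ge P^{32}q^4k^4$. Take the hash from Lemma 9. Its law $H$ is within distance $\Delta\le\sqrt{2P/T^7}\le T^{-3}$ of uniform.

We use $m=2(T+1600T^2)$ LWE samples. Assign the sign $+$ to half of the positions and $-$ to the other half. Observe that $m\Delta\le0.01$.

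*The table.* For each position $i\le m$ and each pair $(a,b)\in\mathbb Z_q^{k+1}$, generate an example independently as follows.

- With probability $1-\mu(G)$, draw $x$ from $\mu$ conditioned on $x\notin G$, and set $y=g(x)$.
- Otherwise draw $x$ from $\nu$ conditioned on $a(x)=a$. Define $y$ by (3), with $\xi=\cos(2\pi b/q)$ and the sign of position $i$. If $H(a)=0$, use any point of $G$.

Store $x$, $y$ and $g(x)$ to $T$ bits. Also store the learner's advice.

*The distinguisher.* Replace the $i$th LWE sample $(a_i,b_i)$ by the table entry at $(i,a_i,b_i)$. For each sign, run the learner on $T$ of the resulting examples. Compute the empirical gain of its hypothesis on the other $1600T^2$ examples, with rounding error at most $\epsilon/4$. Answer "planted" if either estimate is at least $3\epsilon/2$.

For a suitable absolute constant $c$, this takes time at most $T^c$ and uses at most $q^kT^c$ table bits.

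*An ideal experiment.* We analyze the distinguisher on average over the table. Suppose each $a_i$ were drawn from $H$ instead of uniformly. This changes the acceptance probability by at most $m\Delta\le0.01$.

In this experiment, given the secret, the examples are independent because each position has its own entries. Drawing $a\sim H$ and then $x$ from $\nu$ conditioned on $a(x)=a$ produces exactly $x\sim\nu$. The two halves are therefore samples from $\mathcal D^+$ and $\mathcal D^-$ for a single signal $(x,\xi)$.

Each term of an empirical gain lies in $[-4,4]$. By Chebyshev's inequality, each empirical gain is within $\epsilon$ of the true gain except with probability $0.01$.

*The null case.* Here $\mathbb E[\xi\mid x]=0$, so both true gains are nonpositive by Lemma 8. Returning to the real experiment, the acceptance probability is at most $0.03$.

*The planted case.* Fix $s$ with $\|s\|_1\le q/20$. By symmetry of the error,
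$$\mathbb E[\xi\mid x]=\beta\cos\big(2\pi\,s\cdot a(x)/q\big).$$
Modulo one, $s\cdot(Wz+\tau)$ differs from $s\cdot a(x)/q$ by at most $\|s\|_1/q\le1/20$. Also $\mathbb E\cos^2(2\pi\,s\cdot a/q)\ge1/2$ for uniform $a$. Hence
$$\mathbb E\big[\xi\cos\big(2\pi\,s\cdot(Wz+\tau)\big)\big]\ge\beta\Big(\frac12-\Delta-\frac{\pi}{10}\Big)\ge\frac\beta6 .$$

Lemma 8 now applies with $w=W^{\top}s$, $\gamma=\beta/6$ and $R=P^3qk$. For one sign, the class contains a function of gain at least
$$\frac{\beta^2}{4800^2\,P^{18}q^4k^4}\ge4\epsilon .$$
For that sign, the learner achieves gain at least $3\epsilon$ with probability at least $0.9$. We lose $0.01$ each for a long secret, a bad estimate, and the return to the real experiment. The acceptance probability is thus at least $0.87$.

The advantage is at least $0.84$ on average over the table, so some fixed table achieves it. ∎

**Corollary 12.** *Consider Problem I or II under $\mu$.*

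1. *Under Hypothesis A, a learner with accuracy $\epsilon\le P^{-50}$ and time $T$ implies $N_\mu(\rho)\le T^{O(\log\log T)}$.*
2. *Under Hypothesis B, learners with time $(n/\epsilon)^d$ for every $\epsilon$ imply $N_\mu(\rho)\le(n/\rho)^{d'}$ for every $\rho$, where $d'$ depends only on $d$.*

*Proof.* For part 1, let $k=\lceil(c/c_0)\log_2T\rceil$. If necessary, increase $k$ to a constant beyond which Hypothesis A applies, the secret is short, and $\beta\ge1/2$.

Suppose $N\ge k^{4k}$. Then (1) gives $k\le P$, so with $q=k^3$,
$$\frac{\beta^2}{P^{32}q^4k^4}\ge P^{-49}\ge\epsilon .$$
Also $T^c\le2^{c_0k}\le k^k$, so $q^kT^c\le k^{4k}\le\min(N,q^{2k})$. Theorem 11 now contradicts Hypothesis A. Therefore $N<k^{4k}=T^{O(\log\log T)}$.

For part 2, put $C=43cd$. Take $k$ from Hypothesis B, and let $q_0$ be its threshold on the modulus. Choose a prime $q\in[Q,2Q]$, where $Q=\max(P,k,q_0)$.

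The bias is $1/q$, so the accuracy $\epsilon=q^{-42}$ is small enough for Theorem 11. At this accuracy $T\le q^{43d}$, and hence $T^c\le q^C$. Hypothesis B forces $N<q^{k+C}$. Since $k$, $q_0$ and $C$ depend only on $d$, this is at most $P^{d'}$. ∎

## 6 Putting It All Together: From Learning to Eigenvalue Decay

**Lemma 13.** *For every $m$,*
$$\mathbb E\sum_{i>N_\mu(\rho)}\lambda_i\le3\rho .$$
*Moreover, suppose $N_\mu(\rho)\le(n/\rho)^d$ for all $\rho$, where $d\ge1$. Then with probability at least $1-\delta$,*
$$\lambda_i\le\frac{17\sqrt n}{\delta}\;i^{-1-1/(2d)}\quad\text{for all }i .$$

*Proof.* Let $\Phi$ be the feature map of the kernel. Then $\|\Phi(x)\|=1$ and $\|\Phi(x)-\Phi(x')\|^2\le2\|x-x'\|$. Let $V$ be the span of the features of the centers of an optimal cover. By the Eckart–Young theorem,
$$\sum_{i>N_\mu(\rho)}\lambda_i\le\frac1m\sum_{j=1}^m\operatorname{dist}(\Phi(x_j),V)^2 .$$
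A covered point contributes at most $2\rho$, and an uncovered point at most $1$. This proves the first claim.

Apply it with $\rho=4^{-j}$ for each $j\ge1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have, for all $j$,
$$\sum_{\ell>(n4^j)^d}\lambda_\ell\le3\cdot2^{-j}/\delta .$$

If $i\ge2(4n)^d$, take the largest $j$ with $(n4^j)^d\le i/2$. The sum is then at least $i\lambda_i/2$, and $2^{-j}\le2\sqrt n\,(2/i)^{1/(2d)}$. These two bounds give the claim. For smaller $i$, it follows from $\lambda_i\le1/i$ and $i^{1/(2d)}\le3\sqrt n$. ∎

**Theorem 14 (Formal for Theorem 1).** *Consider Problem I or II under any distribution $\mu$ on $\mathbb S^{n-1}$.*

1. *A learner with accuracy $\epsilon$ and SQ cost $T$ implies $\mathbb E\sum_{i>T^4}\lambda_i\le3n\epsilon^{1/50}$ for every $m$.*
2. *Under Hypothesis A, a learner with accuracy $\epsilon$ and time $T$ implies the same bound with $T^{O(\log\log T)}$ in place of $T^4$.*
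3. *Suppose that for every $\epsilon$ there is a learner with SQ cost $(n/\epsilon)^d$. Then $\mu$ has $(34\sqrt n,p)$-decay, where $p>1$ depends only on $d$. Under Hypothesis B, the same holds with time in place of SQ cost.*

*Proof.* For parts 1 and 2, set $\rho=n\epsilon^{1/50}$. If $\rho>1/2$, the bound holds because the eigenvalues sum to one. Otherwise $\epsilon=P^{-50}$, and we combine Lemma 13 with Theorem 10 or Corollary 12(1).

For part 3, Theorem 10 at accuracy $P^{-50}$ gives $N_\mu(\rho)\le P^{204d}$ for every $\rho$. For time-bounded learners, Corollary 12(2) gives a bound of the same form. Apply Lemma 13 with $\delta=1/2$. ∎

## 7 Learning Neural Networks

It remains to show that the decay in Theorem 14 is also sufficient. We first recover the covering number from the spectrum. The proof bounds the smallest eigenvalue on a separated set, in the manner of classical estimates for distance matrices [Bal92].

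**Lemma 15.** *If $\mu$ has $(C,p)$-decay with $C\ge1$ and $1<p\le2$, then*
$$N_\mu(\rho)\le16\,(2CP^4)^{2/(p-1)} .$$

*Proof.* Let $m=\lfloor(2CP^4)^{1/(p-1)}\rfloor+1$. It suffices to rule out $N=N_\mu(\rho)\ge4m^2$, so suppose this holds.

Draw $m$ points, and take $G_0$ from Lemma 7. The probability that two of them lie in $G_0$ within distance $\rho$ is at most $m^2/(2N)\le1/8$. By Chebyshev's inequality, fewer than $\rho m/2$ lie in $G_0$ with probability at most $4/(\rho m)\le1/8$. So some sample both satisfies the decay bound and contains $j\ge\rho m/2$ points at pairwise distances greater than $\rho$.

For a standard normal variable $\zeta$,
$$e^{-\|x-x'\|}=\mathbb E_\zeta\exp\big(-\|x-x'\|^2/(2\zeta^2)\big).$$
Every Gaussian kernel in this mixture is positive semidefinite. When $|\zeta|\le\rho/P$, its off-diagonal entries on the $j$ points are at most $e^{-P^2/2}\le1/N\le1/(2m)$, by (1). Its Gram matrix on those points is then at least $I/2$.

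The event $|\zeta|\le\rho/P$ has probability at least $\rho/(2P)$. The Laplace Gram matrix of the $j$ points is therefore at least $\frac{\rho}{4P}I$. By eigenvalue interlacing,
$$\frac{\rho}{4Pm}\le\lambda_j\le C(\rho m/2)^{-p}\le4C\rho^{-2}m^{-p}.$$
Thus $m^{p-1}\le16CP\rho^{-3}\le2CP^4$, contrary to the choice of $m$. ∎

> **Algorithm 1: Landmark Regression**
>
> **Input:** accuracy $\epsilon$, Lipschitz bound $L\ge1$, and a number $M\ge N_\mu(\rho)$, where $\rho=\epsilon/(1000L)$.
>
> 1. Draw $J=\lceil M/\rho\rceil$ unlabeled landmarks. Partition the sphere into cells by nearest landmark.
> 2. Draw $m=\lceil80J/\epsilon\rceil$ labeled examples.
>
> **Output:** the function equal on each cell to the average label there, or to zero if the cell received no example.

**Lemma 16.** *For labels in $[-1,1]$, Algorithm 1 learns the class of all $L$-Lipschitz functions to accuracy $\epsilon$ in time $\mathrm{poly}(M,n,L,1/\epsilon)$. This class also has SQ cost $\mathrm{poly}(M,L,1/\epsilon)$.*

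*Proof.* Split an optimal cover into disjoint pieces of diameter at most $2\rho$, with masses $\pi_i$. The expected mass of the pieces containing no landmark is
$$\sum_i\pi_i(1-\pi_i)^J\le M/J\le\rho .$$
The expected distance from a fresh point to its nearest landmark is therefore at most $6\rho$. With probability at least $0.95$ over the landmarks, its mean over the fresh point is at most $120\rho$.

Take any $L$-Lipschitz competitor and clip it to $[-1,1]$. Replace it on each cell by its value at the landmark. Square loss is $4$-Lipschitz on this range, so the loss rises by at most $480L\rho<\epsilon/2$. The slack absorbs rounding in the distance computations.

The best cellwise constant function uses the true cell means. If a cell of mass $\pi$ receives $r$ examples, the expected squared error of our estimate is at most $2/(r+1)$. Since $\mathbb E[1/(r+1)]\le1/((m+1)\pi)$, the expected excess loss from estimation is at most $2J/m$. By Markov's inequality, it is at most $\epsilon/2$ with probability at least $0.95$.

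An SQ learner knows $\mu$, so it can draw the landmarks and knows the cell masses. For each cell it queries $\mathbb E[y\,\mathbf 1_{\text{cell}}]$ to within $\epsilon/(4J)$, divides by the mass, and clips to $[-1,1]$. Each cell then contributes at most $\epsilon/(2J)$ to the excess loss. ∎

**Theorem 17 (Formal for Corollary 2).** *Let $\mathcal F$ be any family of distributions on spheres, and fix Problem I or II. Consider the following statements, with all constants uniform over $\mu\in\mathcal F$.*

1. *Each $\mu$ has $(n^{O(1)},p)$-decay for a constant $p>1$.*
2. *$N_\mu(\rho)\le(n/\rho)^{O(1)}$ for all $\rho$.*
3. *The problem has SQ cost $\mathrm{poly}(n,1/\epsilon)$.*
4. *One algorithm learns all $L$-Lipschitz functions in time $\mathrm{poly}(n,L,1/\epsilon)$.*
5. *The problem is learnable in time $\mathrm{poly}(n,1/\epsilon)$.*

*Unconditionally, $(1)\Leftrightarrow(2)\Leftrightarrow(3)\Rightarrow(4)\Rightarrow(5)$. Under Hypothesis B, all five are equivalent.*

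*Under Hypothesis A, any time bound $T(n,\epsilon)$ for the problem implies that all $L$-Lipschitz functions are learnable in time $\bar T^{\,O(\log\log\bar T)}$, where*
$$\bar T=T\Big(n,\big(\epsilon/(1000Ln)\big)^{50}\Big).$$
*In particular, under Hypothesis A, the problem is learnable in quasi-polynomial time if and only if all Lipschitz functions are.*

*Proof.* Lemmas 13 and 15 give $(1)\Leftrightarrow(2)$, since we may always lower $p$ to at most $2$. Theorem 10 gives $(3)\Rightarrow(2)$.

Both problems have $1$-Lipschitz classes. Hence Lemma 16 shows that (2) implies (3) and (4), and (4) implies (5). Under Hypothesis B, Corollary 12(2) gives $(5)\Rightarrow(2)$.

For the last claim, apply Corollary 12(1) with $\rho=\epsilon/(1000L)$, and then Lemma 16. ∎

This covers the network classes of [GK17]. Suppose the activations are $1$-Lipschitz, the first-layer weight vectors have Euclidean norm at most $B$, and those in the next $D$ layers have $\ell_1$-norm at most $V$. Then $L\le BV^D$.

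In the other direction, their ReLU networks with one hidden layer of at least two units feeding an output ReLU contain the class of Problem II. A learner that competes with a class also competes with its subclasses. So statement (1) characterizes the easy marginals for these networks too, unconditionally in the SQ model and for all algorithms under Hypothesis B.

The large exponents in [GK17] reflect the smoothness of their kernel. For that kernel they cannot be made subpolynomial.

**Corollary 18.** *Let $1\le p(\epsilon)\le\epsilon^{-o(1)}$. At accuracy $\epsilon$, promise that the marginal has $\big((n/\epsilon)^{p(\epsilon)},p(\epsilon)\big)$-decay for the kernel $1/(2-x\cdot x')$. Under this promise, neither Problem I nor Problem II has SQ cost $\mathrm{poly}(n,1/\epsilon)$.*

*Proof.* The kernel equals $\sum_{j\ge0}2^{-j-1}(x\cdot x')^j$. In its normalized Gram matrix, the terms with $j<t$ have total rank at most $t^n$. The remaining terms are positive semidefinite with total trace $2^{-t}$. Every sample therefore satisfies
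$$\lambda_i\le2\cdot2^{-i^{1/n}}\le2(np)^{np}\,i^{-p}.$$
For fixed $n$ and $p=p(\epsilon)$, we have $2(np)^{np}\le(n/\epsilon)^p$ once $\epsilon$ is small. The uniform distribution on $\mathbb S^{n-1}$ then satisfies the promise.

Its covering number is $\Omega_n(\rho^{-(n-1)})$. Theorem 10 with $\rho=n\epsilon^{1/50}$ gives SQ cost $\Omega_n(\epsilon^{-(n-1)/200})$. For any $d$, fixing $n>200d+1$ makes this exceed $(n/\epsilon)^d$ as $\epsilon\to0$. ∎

## 8 Conclusions and Future Work

Eigenvalue decay was introduced as one sufficient condition for learning neural networks. For fully polynomial agnostic learning, decay for the Laplace kernel is also necessary, already for one ReLU. This holds unconditionally for SQ learners, and for all learners under Hypothesis B. Algorithms for marginals without decay must then restrict the labels or settle for a weaker guarantee.

The main open problem is to remove the table from the LWE hypotheses. The difficulty is that a marginal may encode, in the low-order digits of each point, hard-to-compute information about its high-order digits. A second problem is to obtain the exact polynomial equivalence from Hypothesis A alone. It would also be interesting to characterize the easy marginals for constant-factor approximation, where decay is not necessary.
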